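# On the Self-Penalization Phenomenon in Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that neural networks can select their inputs exactly without a sparsity penalty. The objective is

$$\min_{\beta,\rho}\ \mathbb E_{f\sim\rho}\,\widehat{\mathbb E}\big[\ell(Y,f(\beta^{1/2}\odot X))\big]+T\,\mathrm{KL}(\rho\,\|\,\pi)\quad\text{subject to}\quad\beta\ge0,$$

where $\pi$ is a prior on networks with Gaussian first-layer weights and $T$ is a temperature. This is a tempered form of automatic relevance determination.

For a well-specified smooth network of any depth, we run projected gradient flow on $\beta$, on a logarithmic scale, starting with all coordinates equal. With high probability, the support of $\beta$ becomes exactly the set of relevant features in finite time. The signal may consist of pure interactions, and $T$ may be within a polylogarithmic factor of its Bayesian value. Identifiable networks tolerate arbitrary nondegenerate dependence between features. Overparameterized networks tolerate any such dependence with linear conditional means, including every nonsingular Gaussian covariance.

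For networks with a periodic first layer, we also show that independent Gaussian noise features are removed at every fixed temperature from $O(\log p)$ samples.

## 1 Introduction

Suppose that we fit a neural network $f_{W,\theta}(x)=g(Wx,\theta)$ to data $(X,Y)$ and want it to ignore the irrelevant coordinates of $X\in\mathbb R^p$. The standard device is a group Lasso penalty on the columns of the first-layer matrix (Feng and Simon, 2017):

$$\min_{W,\theta}\ \widehat{\mathbb E}[\ell(Y,f_{W,\theta}(X))]+\gamma\sum_j|W_j|. \tag{1}$$

Jordan, Liu and Ruan (2021) discovered that kernel methods need no such penalty. If the input is reweighted by a vector $\beta\ge0$ and the kernel objective is minimized over $\beta$, gradient flow sets the noise weights exactly to zero. They named this *self-penalization*.

Their theory has three restrictions. It concerns kernels. It needs the noise features to be independent of the signal features, or nearly so, although their experiments show the effect under strong correlation. Finally, one run may miss relevant features, so consistent selection takes a sequence of runs and tests, together with a hierarchical signal in the case of kernel ridge regression.

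This paper establishes self-penalization for finite neural networks without these restrictions. We keep the reweighting and replace the Hilbert norm by the relative entropy that arises in noisy training with weight decay:

$$F_n(\beta)=\min_\rho\ \mathbb E_{(\xi,\theta)\sim\rho}\,\widehat{\mathbb E}\big[\ell(Y,f_{\xi,\theta}(\beta^{1/2}\odot X))\big]+T\,\mathrm{KL}(\rho\,\|\,\pi). \tag{2}$$

No term of (2) penalizes $\beta$, and the prior $\pi$ has no spike at zero.

When $\ell$ is a negative log-likelihood and $T=1/n$, minimizing (2) is the *automatic relevance determination* of MacKay (1994) and Neal (1996). That method was invented for neural networks, but its exact pruning has been analyzed mainly for linear models. We are not aware of an earlier selection theorem for it in a nonlinear network. One obstacle is that an overparameterized network is a singular model, whose posterior has no Gaussian approximation (Watanabe, 2009). Our proof needs no such approximation.

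Section 2 gives the assumptions and Section 3 the main theorems. Section 4 proves the lower bounds on the gradient. Section 5 follows the gradient flow. Section 6 records the statistical consequences, and Section 7 discusses earlier work and limitations. Concentration arguments are in the appendix.

### 1.1 Notation

We write $|\cdot|$ for Euclidean and Frobenius norms, a dot for the corresponding inner products, and $\|f\|^2=\mathbb E f(X)^2$. The $j$th column of $W$ is $W_j$, and $W_S$ collects the columns in $S$. The symbol $\partial_j$ means $\partial/\partial\beta_j$, and $\nabla g$ is the gradient of $g$ in its first argument.

Positive constants $c,C$ may change from line to line. They may depend on the network, the prior, the data distribution and the constraint set, but not on $n$, $T$ or $\beta$, unless we say otherwise. We put

$$\Lambda=\log(1/T),\qquad \epsilon=T^{7/8}.$$

## 2 Problem Setup

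We observe $n$ independent copies of $(X,Y)$. The first-layer matrix is $W\in\mathbb R^{m\times p}$. The vector $\theta$ contains the biases and all later layers.

**Assumption 1.** The parameter $\theta$ ranges over a compact box $\Theta\subset\mathbb R^d$. The function $g:\mathbb R^m\times\Theta\to\mathbb R$ is smooth, and it and each of its derivatives are bounded. Under $\pi$, the matrix $\xi\in\mathbb R^{m\times p}$ is standard Gaussian, and $\theta$ is independent of $\xi$ with a smooth positive density on $\Theta$. The loss is $\ell(y,z)=\Psi(z)-yz$, where $\Psi$ is smooth and $\Psi''>0$.

**Remark.** The losses include least squares and logistic regression. The condition on $g$ holds if the first activation is tanh, sigmoid or sine and the later layers are arbitrary smooth maps.

Let $L(W,\theta)$ and $L_n(W,\theta)$ be the population and empirical risks, and set $W_j=\beta_j^{1/2}\xi_j$. By the Gibbs variational principle,

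$$F_n(\beta)=-T\log\mathbb E_\pi e^{-L_n(W,\theta)/T}. \tag{3}$$

The minimizer $\rho$ in (2) is the Gibbs measure, whose density with respect to $\pi$ is proportional to $e^{-L_n/T}$. We denote its expectation by $\langle\cdot\rangle_n$. The population versions are $F$ and $\langle\cdot\rangle$.

We minimize over a box $[0,M]^p$, with any fixed $M>0$. Variances are usually optimized on a logarithmic scale. We shift that scale so that zero is feasible:

$$\beta_j=\epsilon(e^{u_j}-1),\qquad \dot u\in-T^{-1}\nabla_uF_n-\mathsf N(u). \tag{4}$$

Here $\mathsf N(u)$ is the normal cone of $[0,\log(1+M/\epsilon)]^p$. The objective is twice continuously differentiable up to the boundary (Section 4.1), so (4) has a unique Lipschitz solution (Aubin and Cellina, 1984).

**Assumption 2.**

1. $X$ is centered and sub-Gaussian. It takes values in a product $\mathcal X$ of open intervals, on which it has a continuous positive density.
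2. $\mathbb E[e^{Y^2/C}\mid X]\le2$ for some $C$.
3. $\mathbb E[Y\mid X]=\Psi'(f^*(X))$ for a network $f^*=f_{W^*,\theta^*}$ that is not constant on $\mathcal X$.

**Definition 1.** The *signal set* $S$ consists of the coordinates on which $f^*$ depends. The *noise set* is $N=[p]\setminus S$.

Thus $S$ is the smallest set with $\mathbb E[Y\mid X]=\mathbb E[Y\mid X_S]$. In Jordan, Liu and Ruan (2021), a redundant feature that is dependent on the signal counts as signal. Here it counts as noise.

Write $\mathcal E=L-L(W^*,\theta^*)$ and $\mathcal E_n=L_n-L_n(W^*,\theta^*)$. Since $g$ is bounded and $\nabla L=\mathbb E[(\Psi'(f)-\Psi'(f^*))\nabla_{W,\theta}f]$,

$$c\|f_{W,\theta}-f^*\|^2\le\mathcal E\le C\|f_{W,\theta}-f^*\|^2,\qquad|\nabla L|\le C\sqrt{\mathcal E}. \tag{5}$$

Call $(W,\theta)$ *exact* if $\mathcal E=0$. An exact parameter remains exact when $W_N$ is replaced by zero. To see this, evaluate $f_{W,\theta}=f^*$ at $x_N=0$, which is allowed because $X$ is centered.

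Let $\psi=(W_S,\theta)$, and let $\mathcal Z$ be the set of $\psi$ that are exact with $W_N=0$.

**Assumption 3.** At least one of the following holds.

- **(a) Linear conditional mean.** $\mathbb E[X_N\mid X_S]=AX_S$ for some matrix $A$.
- **(b) Identifiable network.** $\mathcal Z$ is finite, its points have $\theta$ in the interior of $\Theta$, and $\mathcal E\ge c\min\{1,\operatorname{dist}(\psi,\mathcal Z)^2\}$ when $W_N=0$.

**Remark.** Condition (a) is the linearity condition of Li (1991). It holds under independence and for every nonsingular Gaussian covariance. It restricts neither the size of $A$ nor the network. Condition (b) allows arbitrary nonlinear dependence. Example 1 shows that Assumption 3 cannot simply be deleted.

## 3 Main Results

**Theorem 1A.** *Given Assumptions 1–3, there are constants $T_0,C>0$ with the following property. Let $n\ge3$ and*

$$\frac{\log^{11}n}{n}\le T\le T_0.$$

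*Start the flow (4) at $\beta(0)=(\epsilon,\dots,\epsilon)$. Then, with probability at least $1-1/n$,*

$$\operatorname{supp}\beta(t)=S\qquad\text{for all }t\ge C\log^4(1/T).$$

*At all these times, the Gibbs measure has excess risk $\langle\mathcal E\rangle_n\le CT\log(1/T)$.*

**Remark.** The initialization contains no information about $S$, and the theorem assumes no main effect or hierarchy. Under (a), the network may have any number of redundant units, and $\mathcal Z$ may be singular and unbounded.

Theorem 1A treats fixed $p$. Our second theorem returns to independent noise. It allows exponentially many features and drops both correct specification and low temperature.

**Assumption 4.** We have $\theta=(b,\theta')$ and $g(z,\theta)=g_0(z+b,\theta')$. The function $g_0$ is $2\pi$-periodic in each coordinate of $z$ and is nonconstant in $z$ for some $\theta'$. Under $\pi$, the bias $b$ is uniform on $[0,2\pi]^m$ and independent of $\theta'$.

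The response is bounded, and $\mathbb E[Y\mid X]=\mathbb E[Y\mid X_S]$ for a possibly empty set $S$ with complement $N$. The vector $X_S$ is sub-Gaussian. The vector $X_N$ is independent of $X_S$ and is centered Gaussian with covariance $\Gamma$, where $\kappa^{-1}\le\Gamma_{jj}\le\kappa$.

**Theorem 1B.** *Given Assumptions 1 and 4, fix $T,M'>0$. There are constants $c,C>0$, depending on $T,M',\kappa$ but not on $p$ or otherwise on $\Gamma$, such that the following holds. If $n\ge C\log(2p)$, then with probability at least $1-e^{-cn}$,*

$$\partial_jF_n(\beta)\ge c\qquad\text{for all }j\in N\text{ and all }\beta\ge0\text{ with }\|\beta\|_1\le M'.$$

*In particular, run ordinary projected gradient flow for $F_n$ on $[0,M]^p$ from any point with $\|\beta(0)\|_1+M|S|<M'$. Then $\operatorname{supp}\beta(t)\subseteq S$ for all $t\ge\|\beta(0)\|_\infty/c$.*

**Remark.** The number $M'$ only describes the region of validity, and no $\ell_1$ constraint is imposed on the flow. Theorem 1B controls false positives only.

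### 3.1 Proof outline

Put $s=\min_{j\in S}\beta_j$ and $r=\sum_{j\in N}\beta_j$. As in Jordan, Liu and Ruan (2021), we find a region on which the objective is self-penalizing and show that the flow is trapped there. For Theorem 1A the region is

$$B=\{\beta\in[0,M]^p:\ s\ge1/\Lambda,\ r\le T^{3/4}\}.$$

- **The flow enters $B$.** While $\beta$ is small, the Gibbs measure concentrates near exact networks of minimal weighted norm. These use every signal feature and no noise feature. The signal weights therefore grow much faster than the noise weights.
- **The objective is self-penalizing on $B$.** The part of a noise feature that the signal parameters can imitate disappears after integration by parts. The remaining part adds variance to the prediction. A Cramér–Rao argument shows that the Gibbs measure cannot hide this variance in unused units.
- **The noise weights vanish.** The resulting inequality gives a Lyapunov function that keeps the flow in $B$ and reaches zero in finite time.

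Theorem 1B follows from an exact identity that expresses the gradient as a Fisher information.

Outside the proof of Theorem 1B, we take $\log^{11}n/n\le T\le T_0$ with $T_0$ sufficiently small. In particular, $n$ is large and $\Lambda\le\log n$.

## 4 The Self-Penalizing Property

### 4.1 Gradient formulas and moment bounds

For a smooth $\mathbb R^m$-valued function $R$ that grows at most polynomially, together with its derivatives, Gaussian integration by parts gives

$$\langle W_j\cdot R\rangle=\beta_j\big\langle\operatorname{div}_{W_j}R-T^{-1}R\cdot\nabla_{W_j}L\big\rangle. \tag{6}$$

Differentiating $F$ through $W_j=\beta_j^{1/2}\xi_j$ and using (6) yields

$$\beta_j\partial_jF=\tfrac12\langle W_j\cdot\nabla_{W_j}L\rangle=\tfrac T2\big(m-\langle|\xi_j|^2\rangle\big), \tag{7}$$

$$\partial_jF=\tfrac12\big\langle\Delta_{W_j}L-T^{-1}|\nabla_{W_j}L|^2\big\rangle. \tag{8}$$

The same formulas hold for $F_n$. Formula (8) is the heat equation for $\mathbb E_\pi e^{-L/T}$. It extends to $\beta_j=0$, and iterating it gives smoothness up to the boundary.

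**Lemma 1.** *Given Assumptions 1 and 2, there is an event $\Omega_n$ of probability at least $1-1/n$ on which $L_n$ and its first two derivatives are bounded by $C$ everywhere. On $\Omega_n$, with $\gamma_n=C\log n/n$, we also have, for all $|W|\le n$ and $\theta\in\Theta$,*

$$|\mathcal E_n-\mathcal E|\le\sqrt{\gamma_n\mathcal E}+\gamma_n,\qquad|\nabla_W(L_n-L)|+|\nabla_W^2(L_n-L)|\le\sqrt{\gamma_n}.$$

The proof is in Appendix A.1.

**Lemma 2.** *Let $(W^\circ,\theta^\circ)$ be exact with $W_N^\circ=0$. Let $\beta\in[0,M]^p$ have $s>0$, and let $\epsilon\le\sigma\le1/2$. On $\Omega_n$,*

$$\Big\langle\exp\Big(\frac{\mathcal E}{2T}+\frac{1-\sigma}2|\xi|^2\Big)\Big\rangle_n\le T^{-C}\exp\Big(\sum_{j\in S}\frac{(|W_j^\circ|+T)^2}{2\beta_j}\Big). \tag{9}$$

*Consequently, for each $k\ge1$,*

$$\big\langle(\mathcal E/T+|\xi|^2)^k\big\rangle_n\le C_k(\Lambda+1/s)^k. \tag{10}$$

*Both bounds also hold for the population Gibbs measure.*

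*Proof.* We first claim that $(\mathcal E/2-\mathcal E_n)/T\le1+\sigma|\xi|^2/4$. For $|W|\le n$ this follows from Lemma 1. For $|W|>n$, the left side is at most $Cn$, whereas $\sigma|\xi|^2\ge n^{9/8}/M$.

The left side of (9) is therefore at most

$$\frac{C\int e^{-\sigma|\xi|^2/4}\,d\xi}{\mathbb E_\pi e^{-\mathcal E_n/T}},$$

and the numerator is at most $T^{-C}$. Restrict the denominator to parameters for which $\theta$ and every column of $W$ are within $T$ of their values at $(W^\circ,\theta^\circ)$. There $\mathcal E_n\le CT$. This set has prior mass at least $T^C\exp(-\sum_{j\in S}(|W^\circ_j|+T)^2/2\beta_j)$, which proves (9).

For (10), fix one exact parameter, take $\sigma=1/2$, and integrate the resulting exponential tail bound. The population proof is the same with $\mathcal E$ in place of $\mathcal E_n$. ∎

### 4.2 Networks are self-penalizing under dependence

**Theorem 2.** *Given Assumptions 1–3, for $T\le T_0$ and every $\beta\in B$,*

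$$\sum_{j\in N}\beta_j\partial_jF(\beta)\ge c\,\Lambda^{-3}\min\{r,T\}. \tag{11}$$

Near the face $\beta_N=0$, the objective thus rises as if it contained an $\ell_1$ penalty on the noise weights alone. The proof is in Section 4.4.

**Example 1 (Assumption 3 is needed).** Take least squares with $m=1$, $g(z,\theta)=\tanh z+|\theta|^2$, and $\theta$ uniform on $[-1,1]^d$. Let $X_1$ and $Z$ be independent standard Gaussians, and put

$$f^*=\tanh X_1,\qquad X_2=\operatorname{sech}^2X_1-\mathbb E\operatorname{sech}^2X_1+Z.$$

At $W_2=0$, parity gives

$$\mathcal E=\tfrac12\mathbb E(\tanh W_1X_1-\tanh X_1)^2+\tfrac12|\theta|^4,\qquad\partial_{W_2}L=|\theta|^2\,\mathbb E[X_2\operatorname{sech}^2(W_1X_1)].$$

Fix $\beta_1>0$ and $\beta_2=0$, and let $T\to0$. Under the Gibbs measure, $W_1$ and $\theta$ are independent, $W_1\to1$ in probability, and $\langle|\theta|^4\rangle/T\to d/2$. By (8),

$$2\,\partial_2F\longrightarrow\mathbb E[X_2^2\operatorname{sech}^4X_1]-\tfrac d2\operatorname{Var}(\operatorname{sech}^2X_1)^2.$$

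This is negative for large $d$, so the objective then favors activating the noise feature.

### 4.3 Periodic networks are self-penalizing everywhere

**Theorem 3.** *Given Assumptions 1 and 4, fix $T,M'>0$. Then $\partial_jF(\beta)\ge c$ for every $j\in N$ and every $\beta\ge0$ with $\|\beta\|_1\le M'$. The constant has the same dependence as in Theorem 1B.*

The proof is in Section 4.5.

### 4.4 Proof of Theorem 2

We write $\widetilde O(a)$ for a quantity whose $L^k$ norm under the population Gibbs measure is at most $C_k\Lambda^Ca$ for every $k$. Put $\delta=\sqrt{\mathcal E}+|W_N|$. By (5) and (10), on $B$ we have

$$\nabla L=\widetilde O(T^{1/2}),\qquad\delta=\widetilde O(T^{3/8}),\qquad W_j/\beta_j=\widetilde O(1)\quad(j\in S). \tag{12}$$

Let $f_\psi(x_S)=g(W_Sx_S,\theta)$ and $g'_\psi(x_S)=\nabla g(W_Sx_S,\theta)$. Then $\|f_\psi-f^*\|\le C\delta$.

**Step 1: noise features add variance.** Choose a compact box $K_S\times K_N\subset\mathcal X$ with nonempty interior such that $f^*$ is nonconstant on $K_S$. Define

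$$G_0(\psi)=\int_{K_S}g'_\psi\,g_\psi'^{\top}\,dx_S.$$

The density of $X$ is bounded below on this box. Integrating over $K_N$ first gives, for every function $h$,

$$\mathbb E\big[(g'_\psi(X_S)^\top W_NX_N-h(X_S))^2\big]\ge c\sum_{j\in N}W_j^\top G_0W_j. \tag{13}$$

The gradient of $f_\psi$ is $W_S^\top g'_\psi$. If $\delta$ is below a small constant, the variance of $f_\psi$ on $K_S$ is bounded below. The Poincaré inequality on $K_S$ then gives

$$|W_S|^2\operatorname{tr}G_0(\psi)\ge c. \tag{14}$$

**Step 2: a decomposition of the gradient.** We construct bounded linear maps $P(\psi)$ and $H(\psi)$, and a bounded matrix $G(\psi)\succeq0$, such that

$$\nabla_{W_N}L=P^\top\nabla_\psi L+HW_N+R,\qquad|R|\le C\delta^2,\quad|\nabla_{W_N}R|\le C\delta, \tag{15}$$

$$W_N\cdot HW_N\ge\sum_{j\in N}W_j^\top GW_j,\qquad\langle\operatorname{tr}G\rangle\ge c/\Lambda. \tag{16}$$

The map $P$ sends $W_N$ to a direction in $\psi$-space. It will be smooth with bounded derivative, and its $\theta$-component will vanish near $\partial\Theta$.

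*Under (a).* Put $X^\perp=X_N-AX_S$ and $PW_N=(W_NA,0)$. Define

$$\phi(z)=\big(\Psi'(g(z,\theta))-\Psi'(f^*(X_S))\big)\nabla g(z,\theta).$$

Then

$$\nabla_{W_N}L-P^\top\nabla_\psi L=\mathbb E\big[\phi(W_SX_S+W_NX_N)X^{\perp\top}\big].$$

The right side has bounded second derivatives in $W_N$. It vanishes at $W_N=0$, because $\mathbb E[X^\perp\mid X_S]=0$. For the same reason, its linear term is

$$\mathbb E\Big[\Big(\Psi''(f_\psi)g'_\psi g_\psi'^\top+(\Psi'(f_\psi)-\Psi'(f^*))\nabla^2g(W_SX_S,\theta)\Big)W_NX^\perp X^{\perp\top}\Big].$$

Let $HW_N$ be the contribution of the first summand. The second summand gives a linear map of norm at most $C\delta$, so (15) holds. Moreover,

$$W_N\cdot HW_N=\mathbb E\big[\Psi''(f_\psi)(g_\psi'^\top W_NX^\perp)^2\big].$$

By (13), we may take $G=cG_0$. With Gibbs probability at least $1/2$, $\delta$ is small and $|W_S|^2\le C\Lambda$. Hence (14) gives the trace bound in (16).

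*Under (b).* Fix $\psi^\circ\in\mathcal Z$. The Hessian of $L$ at $(\psi^\circ,W_N=0)$ is

$$J=\mathbb E\big[\Psi''(f^*)\,\nabla_{\psi,W_N}f\,\nabla_{\psi,W_N}f^\top\big].$$

Quadratic growth gives $J_{\psi\psi}\succ0$. Near $\psi^\circ$, take

$$P=J_{\psi\psi}^{-1}J_{\psi N},\qquad H=J_{NN}-J_{N\psi}J_{\psi\psi}^{-1}J_{\psi N},\qquad G=cG_0(\psi^\circ).$$

Multiply all three by a smooth cutoff with values in $[0,1]$ that equals one near $\psi^\circ$. Sum over $\mathcal Z$, using small disjoint supports away from $\partial\Theta$.

Assumption 3(b) gives $\min\{1,\operatorname{dist}(\psi,\mathcal Z)\}\le C\delta$. Where a cutoff equals one, (15) is Taylor's formula for $\nabla L$. Elsewhere $\delta\ge c$, and (15) follows from boundedness of the derivatives of $L$.

The quadratic form of the Schur complement is

$$\min_v\ \mathbb E\big[\Psi''(f^*)(g_{\psi^\circ}'^\top W_NX_N-v\cdot\nabla_\psi f_{\psi^\circ})^2\big].$$

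Since $v\cdot\nabla_\psi f_{\psi^\circ}$ is a function of $X_S$, (13) gives the first part of (16). With Gibbs probability at least $1/2$ some cutoff equals one, so (14) gives the second part.

**Step 3: the error terms.** By (7) and (15),

$$2\sum_{j\in N}\beta_j\partial_jF=\langle PW_N\cdot\nabla_\psi L\rangle+\langle W_N\cdot HW_N\rangle+\langle W_N\cdot R\rangle.$$

Let $\pi_\beta$ be the prior density of $\psi$. Integration by parts in $\psi$ has no boundary term and gives

$$\langle PW_N\cdot\nabla_\psi L\rangle=T\big\langle\operatorname{div}_\psi(PW_N)+PW_N\cdot\nabla\log\pi_\beta\big\rangle=\langle W_N\cdot R'\rangle.$$

Here $R'$ depends only on $\psi$, and $R'=\widetilde O(T)$ by (12). Thus $\bar R=R+R'$ satisfies $\bar R=\widetilde O(T^{3/4})$ and $\nabla_{W_N}\bar R=\widetilde O(T^{3/8})$.

If $r\le T$, then (6) and (12) give $|\langle W_N\cdot\bar R\rangle|\le C\Lambda^CT^{1/4}r$. If $r>T$, Cauchy–Schwarz gives the bound $C\Lambda^CT^{3/8}T^{3/4}$. In both cases,

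$$|\langle W_N\cdot\bar R\rangle|\le C\Lambda^CT^{1/8}\min\{r,T\}. \tag{17}$$

**Step 4: the main term.** Fix $j\in N$ with $\beta_j>0$. Apply (6) to the vector field $GW_j$, recalling that $G$ depends only on $\psi$:

$$\langle\operatorname{tr}G\rangle=\big\langle GW_j\cdot(W_j/\beta_j+\nabla_{W_j}L/T)\big\rangle.$$

By (5) and (10), the second factor has mean square at most $C\Lambda/\min\{\beta_j,T\}$. Also $|GW_j|^2\le CW_j^\top GW_j$. Cauchy–Schwarz and (16) now give

$$\langle W_j^\top GW_j\rangle\ge c\Lambda^{-3}\min\{\beta_j,T\}.$$

Summing over $j$ yields $\langle W_N\cdot HW_N\rangle\ge c\Lambda^{-3}\min\{r,T\}$. This dominates (17) for small $T$. ∎

### 4.5 Proof of Theorem 3

Let $L_0(W_S,b,\theta')$ be the risk with $W_N=0$. By independence, $L$ is the convolution of $L_0$ in $b$ with a centered Gaussian of covariance $Q=W_N\Gamma W_N^\top$. Its Fourier coefficients in $b$ are therefore $e^{-k^\top Qk/2}\widehat L_0(k)$, for $k\in\mathbb Z^m$.

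Put $D=\operatorname{diag}(\beta_N)$. The matrices $D^{1/2}\Gamma D^{1/2}$ and $\Gamma^{1/2}D\Gamma^{1/2}$ are orthogonally conjugate. By rotation invariance of $\xi_N$, we may thus compute $F$ with

$$Q=\sum_{j\in N}\beta_jv_jv_j^\top,$$

where $v_j$ is the $j$th column of $\xi_N\Gamma^{1/2}$. In this representation, the heat equation and integration by parts over the torus give

$$\partial_jF=\tfrac12\langle v_j^\top\nabla_b^2L\,v_j\rangle=\frac1{2T}\big\langle(v_j\cdot\nabla_bL)^2\big\rangle. \tag{18}$$

The Gibbs density with respect to the prior is at least $e^{-C/T}$. Also $\mathbb E[(v_j\cdot k)^2(v_l\cdot k)^2]\le3\Gamma_{jj}\Gamma_{ll}|k|^4$. Jensen's inequality under the weight $(v_j\cdot k)^2$ then gives

$$\mathbb E\big[(v_j\cdot k)^2e^{-k^\top Qk}\big]\ge\kappa^{-1}|k|^2e^{-3\kappa M'|k|^2}.$$

By Parseval's identity,

$$\partial_jF\ge\frac{e^{-C/T}}{2\kappa T}\sum_k|k|^2e^{-3\kappa M'|k|^2}\,\mathbb E_\pi|\widehat L_0(k)|^2.$$

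The sum is a continuous function of $\beta_S$ alone. By compactness, it suffices to show that it is positive.

At $W_S=0$ we have $L_0=\Psi(g_0)-\mathbb E[Y]g_0$. If this is constant in $b$, strict convexity forces $g_0(\cdot,\theta')$ to take at most two values, and hence to be constant. So $\widehat L_0(k)\ne0$ for some $k\ne0$ near some point $(0,\theta')$. That point lies in the support of the prior for every $\beta_S$. ∎

## 5 The Gradient Dynamics

### 5.1 Self-penalization in finite samples

**Proposition 1.** *On $\Omega_n$, inequality (11) holds for $F_n$, with a smaller constant.*

*Proof.* Let $\beta\in B$ and $\mathcal G=\{\mathcal E/T+|\xi|^2\le C_1\Lambda\}$. By (9), for large $C_1$ both Gibbs measures give $\mathcal G^c$ probability at most $T^{10}$.

Since $\gamma_n\le CT\Lambda^{-10}$, Lemma 1 gives $|\mathcal E_n-\mathcal E|\le CT\Lambda^{-9/2}$ on $\mathcal G$. The two Gibbs measures are therefore within $C\Lambda^{-9/2}$ in total variation.

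On $\mathcal G$, the integrand in (8) is at most $C\Lambda$ in absolute value. By (5) and Lemma 1, its empirical version differs from it by at most $C\Lambda^{-9/2}$. Off $\mathcal G$, both are $O(1/T)$. Thus $|\partial_jF_n-\partial_jF|\le C\Lambda^{-7/2}$.

The same comparison for $|\xi_j|^2$ in (7), using (10) and Cauchy–Schwarz off $\mathcal G$, gives $\beta_j|\partial_jF_n-\partial_jF|\le CT\Lambda^{-7/2}$. Together these bounds show that

$$\sum_{j\in N}\beta_j|\partial_jF_n-\partial_jF|\le C\Lambda^{-7/2}\min\{r,T\},$$

which is of smaller order than (11). ∎

### 5.2 Separation of signal and noise

The next lemma governs the beginning of the flow. It does not use Assumption 3.

**Lemma 3.** *On $\Omega_n$, the following statements hold for $\beta\in[0,M]^p$.*

*(i) There is $c_0>0$ such that $\langle|W_j|^2\rangle_n\ge c_0$ for all $j\in S$ whenever $s\ge\epsilon/2$.*

*(ii) For every $\eta>0$ there is $K>1$ with the following property, valid for sufficiently small $T$. If $\epsilon\le s\le\Lambda^{-2}$ and $\|\beta\|_\infty\le4Ks$, then*

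$$\langle|\xi_j|^2\rangle_n\le5\eta/s$$

*for every $j\in N$, and for every $j\in S$ with $\beta_j\ge Ks$.*

*Proof.* (i) Setting $W_j=0$ changes the network by at most $C|W_j|$ in $L^2$ and removes its dependence on $x_j$. Hence

$$\mathbb E\operatorname{Var}(f^*(X)\mid X_{[p]\setminus\{j\}})\le C(\mathcal E+|W_j|^2).$$

The left side is positive for $j\in S$, because the density is positive. By (10), $\langle\mathcal E\rangle_n\le CT^{1/8}$, which proves (i).

(ii) For $\omega\in[0,1]^S$, define

$$V(\omega)=\inf\Big\{\sum_{j\in S}\omega_j|W_j|^2:\ (W,\theta)\text{ exact}\Big\}\le|W^*|^2.$$

As an infimum of linear functions, $V$ is upper semicontinuous. It is also lower semicontinuous. Indeed, $\omega^{(k)}\to\omega$ implies $\omega^{(k)}\ge(1-o(1))\omega$ coordinatewise, and $V$ is monotone and homogeneous. By uniform continuity, choose $K$ so that changing one coordinate by at most $1/K$ changes $V$ by at most $\eta$.

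Take $\omega_j=s/\beta_j\ge1/(4K)$. The infimum is then attained at a parameter with $W^\circ_N=0$ and $|W^\circ|^2\le CK$. Apply (9) to this parameter with $\sigma=s$, and use $T\le s$. With $U=s\mathcal E/T+(1-s)s|\xi|^2$, we obtain

$$\big\langle e^{(U-V(\omega))/2s}\big\rangle_n\le C_KT^{-C}.$$

Since $1/s\ge\Lambda^2$, the event $\{U>V(\omega)+\eta\}$ has Gibbs probability $o(1)$ as $T\to0$, uniformly in $\beta$. By (10) and Cauchy–Schwarz, it contributes $o(1)$ to $\langle s|\xi|^2\rangle_n$.

Off this event, for small $T$,

$$\mathcal E\le CT^{1/8},\qquad s|\xi|^2\le V(\omega)+2\eta,\qquad|W|^2\le CK.$$

By compactness, $(W,\theta)$ is then within $o(1)$ of an exact parameter, uniformly. Consequently,

$$\sum_{l\in S}\omega'_l|W_l|^2\ge V(\omega')-\eta\qquad\text{for all }\omega'\in[0,1]^S.$$

Recall that $\omega_l|W_l|^2=s|\xi_l|^2$ for $l\in S$. The choice $\omega'=\omega$ gives $s|\xi_N|^2\le3\eta$. If $j\in S$ and $\omega_j\le1/K$, let $\omega'$ be $\omega$ with its $j$th coordinate set to zero. This gives $s|\xi_j|^2\le4\eta$. Taking expectations proves (ii). ∎

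### 5.3 Proof of Theorem 1A

We work on $\Omega_n$. All differential inequalities hold for almost every time. By (7), whenever $\beta_j>0$,

$$\dot u_j\le\frac{\beta_j+\epsilon}{2\beta_j}\big(\langle|\xi_j|^2\rangle_n-m\big), \tag{19}$$

with equality if $\beta_j<M$. In particular, $\dot u_j\le\langle|\xi_j|^2\rangle_n$ when $\beta_j\ge\epsilon$. Put $u_{\min}=\min_{j\in S}u_j$ and $u_{\max}=\max_{j\in[p]}u_j$.

**The signal weights grow.** Let $c_1=\min\{M,c_0/(2m)\}$. By Lemma 3(i) and (19), while $\epsilon/2\le s<c_1$,

$$\dot u_{\min}\ge\frac{c_0}{4s},\qquad\dot s\ge\frac{c_0}4. \tag{20}$$

Thus $s$ increases from $\epsilon$, reaches $1/\Lambda$ at a time $t_1\le1$, and never falls below $1/\Lambda$ afterwards.

**The noise weights stay small.** Apply Lemma 3(ii) with $\eta=c_0/(400p)$, and consider the period during which $s\le\Lambda^{-2}$.

If $u_{\max}-u_{\min}\le\log(2K)$, then $\|\beta\|_\infty\le4Ks$. If in addition $u_{\max}-u_{\min}\ge\log K$, the largest coordinate of $\beta$ is at least $Ks$, so $\dot u_{\max}\le5\eta/s<\dot u_{\min}$. The gap starts at zero and therefore never exceeds $\log K$.

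Lemma 3(ii) thus applies throughout this period. Every noise coordinate with $\beta_j\ge\epsilon$ satisfies

$$\dot u_j\le\frac{5\eta}s\le\frac{\dot u_{\min}}{20p},$$

and $u_{\min}$ increases by at most $\Lambda$ in total.

While $\Lambda^{-2}\le s\le\Lambda^{-1}$, (10) and (20) give $\dot u_j\le C\dot u_{\min}$ for those coordinates. During this second period, $u_{\min}$ increases by at most $\log\Lambda$. We conclude that

$$\sum_{j\in N}u_j(t_1)\le p\log2+\frac\Lambda{20}+C\log\Lambda\le\frac\Lambda{10}.$$

**The noise weights vanish.** Define

$$\Phi=\sum_{j\in N}(u_j-1+e^{-u_j}),$$

so that $\Phi(t_1)\le\Lambda/10$. Whenever $\Phi\le\Lambda/10$, each noise coordinate has $u_j\le1+\Lambda/10$. This gives $r\le peT^{7/8-1/10}<T^{3/4}$.

Since $1-e^{-u_j}=\beta_j/(\beta_j+\epsilon)$, Proposition 1 shows that, on $B$,

$$\dot\Phi\le-\frac1T\sum_{j\in N}\beta_j\partial_jF_n\le-c\Lambda^{-3}\min\{r/T,1\}.$$

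Hence $\Phi$ is nonincreasing after $t_1$, and the flow stays in $B$. Moreover, $r\ge\epsilon\sum_{j\in N}u_j\ge T\sqrt\Phi$, so

$$\dot\Phi\le-c\Lambda^{-3}\min\{\sqrt\Phi,1\}.$$

It follows that $\Phi$ reaches zero by time $C\Lambda^4$ and remains there. From then on, $\beta_N=0$ and $s\ge1/\Lambda$. The risk bound is (10) with $k=1$. ∎

### 5.4 Proof of Theorem 1B

**Lemma 4.** *Given Assumptions 1 and 4, fix $T,M',\eta>0$. There are $c,C>0$, depending on $\eta$ and otherwise as in Theorem 1B, such that for $n\ge C\log(2p)$, with probability at least $1-e^{-cn}$,*

$$\max_j\ \sup_{\beta\ge0,\ \|\beta\|_1\le M'}|\partial_jF_n(\beta)-\partial_jF(\beta)|\le\eta.$$

The proof is in Appendix A.2. Together with Theorem 3, it gives the gradient bound in Theorem 1B.

While $\|\beta\|_1\le M'$, each noise weight decreases at rate at least $c$ until it reaches zero, where it stays. Therefore $\|\beta(t)\|_1\le\|\beta(0)\|_1+M|S|<M'$ at all times, and the claim about the flow follows. ∎

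## 6 Statistical Implications

Theorem 1A gives a selection procedure with a single step: run (4) and report the support. There is no threshold, restart or conditional independence test, and the flow need not be stopped early. At $T=\log^{11}n/n$, the same run recovers $S$ and has excess risk $O(\log^{12}n/n)$.

The dependence condition is also weaker than that of $\ell_1$ methods. Even for linear regression with Gaussian features, exact recovery by the Lasso essentially requires an irrepresentable condition, which restricts the matrix $A$ (Zhao and Yu, 2006). In Theorem 1A, the size of $A$ affects only the constants.

Tempering is needed already for linear models. There, untempered relevance determination keeps a feature when its squared standardized score exceeds one (Faul and Tipping, 2002). An irrelevant feature passes this test with probability bounded away from zero. Theorem 1A shows that, for networks of any depth, raising the temperature by a polylogarithmic factor is enough.

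## 7 Discussion

The self-penalization phenomenon and the proof pattern of an invariant self-penalizing region are due to Jordan, Liu and Ruan (2021). Subsequent work has remained within kernel models. Chen et al. (2023) prove exact low rank for global minimizers. Li and Ruan (2025) and Ruan, Liu and Jordan (2025) prove population results on the removal of independent Gaussian noise. Theorem 3 is a network counterpart of these last results. The idea that Gaussian noise features act as a smoothing of the predictor belongs to that line of work.

In Bayesian language, the quantity bounded in Theorem 2 is the slope of MacKay's Occam factor. Its pruning effect in linear models has been studied by Tipping (2001), Faul and Tipping (2002), Wipf and Nagarajan (2008), and Aravkin et al. (2014). In those models the evidence is an explicit Gaussian integral. The Schur complement in case (b) of our proof is the familiar one from that setting.

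For deep networks, the closest selection theorem that we know is due to Dinh and Ho (2020). They treat well-specified analytic networks with a two-stage adaptive group Lasso. The observation that an exact network stays exact when its noise columns are deleted comes from their work. Sun, Song and Liang (2022) obtain consistent selection using a sparsity-inducing mixture prior. Both approaches build sparsity into the estimator explicitly.

Our results have several limits. Theorem 1A assumes a fixed, smooth, well-specified network, and its constant $T_0$ comes partly from compactness. Both theorems concern exact gradients, which are Gibbs averages; we do not prove that these can be computed efficiently at low temperature. We also do not settle the correlation question for the original kernel objectives. It remains open whether exact recovery under dependence can be combined with logarithmic sample size, and whether the failure in Example 1 can occur in a standard multilayer perceptron.

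## Appendix A: Concentration

### A.1 Proof of Lemma 1

The loss and its parameter derivatives up to order three are bounded by $C(1+|Y|)(1+|X|)^3$. By Chebyshev's inequality, the empirical mean of this envelope is at most a constant with probability at least $1-1/(2n)$. This gives the global bounds. It also makes $L_n-L$ and its first two derivatives uniformly Lipschitz.

It therefore suffices to prove the remaining bounds on an $n^{-2}$-net of $\{|W|\le n\}\times\Theta$, which has at most $n^C$ points.

At a fixed parameter, $D=\ell(Y,f(X))-\ell(Y,f^*(X))$ satisfies $|D|\le C(1+|Y|)|f-f^*|$. Assumption 2 and (5) give $\mathbb E|D|^k\le k!\,C^k\mathcal E$ for $k\ge2$. Bernstein's inequality and a union bound give the estimate for $\mathcal E_n-\mathcal E$.

The entries of the first two $W$-derivatives of the loss are bounded by $C(1+|Y|)(1+|X|)^2$, whose tail at level $a$ is at most $Ce^{-ca^{2/3}}$. Truncate them where this envelope exceeds $\log^2n$. Both the probability of changing a sample term and the change in expectation are smaller than every power of $1/n$. Bernstein's inequality and a union bound then give deviations at most $C\sqrt{\log n/n}+C\log^3n/n$, as required. ∎

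### A.2 Proof of Lemma 4

Constants in this proof may depend on $T$ and $M'$. Let $\mu_n$ be the empirical distribution minus the population distribution.

Fix a large level $U$. The variables $X_l^2$ are uniformly sub-exponential. By Bernstein's inequality, except with probability $2pe^{-c_Un}$,

$$(\widehat{\mathbb E}+\mathbb E)X_l^2\le C,\qquad(\widehat{\mathbb E}+\mathbb E)\big[X_l^2\mathbf 1\{|X_l|>U\}\big]\le U^{-5}\qquad\text{for all }l. \tag{21}$$

On this event, the Gibbs densities and the integrands in (8) are bounded. It is therefore enough to make the quantities

$$\mathcal D_j(\beta)=\mathbb E_\pi\Big(\int x_j^a\,\phi(Wx+b,\theta',y)\,d\mu_n\Big)^2$$

uniformly small. Here $a\in\{0,1,2\}$, and $\phi$ ranges over $\ell(y,g_0(z,\theta'))$ and its first two $z$-derivatives.

Since $b$ is uniform and $\phi$ is periodic,

$$\mathcal D_j(\beta)=\iint(x_jx_j')^a\,h\Big(\sum_l\beta_l(x_l-x_l')^2,\,y,\,y'\Big)\,d\mu_n\,d\mu_n,$$

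where $h(v,y,y')=\mathbb E[\phi(b,\theta',y)\phi(b+\sqrt v\,\zeta,\theta',y')]$ and $\zeta$ is standard Gaussian in $\mathbb R^m$. The function $h$ is bounded, and it is Lipschitz in $v\ge0$ by the heat equation.

*Clipping.* Clip every feature to $[-U,U]$, first in the prefactor and then inside $h$. Clipping changes $(x_l-x_l')^2$ by at most

$$4x_l^2\mathbf 1\{|x_l|>U\}+4x_l'^2\mathbf 1\{|x_l'|>U\}.$$

By (21), the resulting quantity $\overline{\mathcal D}_j$ differs from $\mathcal D_j$ by at most $C/U$.

*Sparsification.* We use Maurey's sampling argument (Pisier, 1981). Let $\beta'$ be the average of $K$ independent vectors, each equal to $M'e_l$ with probability $\beta_l/M'$ and to zero with the remaining probability. For clipped inputs,

$$\mathbb E_{\beta'}\Big|\sum_l(\beta_l-\beta_l')(x_l-x_l')^2\Big|\le\frac{4U^2M'}{\sqrt K}.$$

Thus one of at most $(p+1)^K$ fixed vectors $\beta'$ satisfies $|\overline{\mathcal D}_j(\beta)-\overline{\mathcal D}_j(\beta')|\le CU^6/\sqrt K$.

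*Union bound.* For fixed $j$ and $\beta'$, the number $\overline{\mathcal D}_j(\beta')^{1/2}$ is the $L^2(\pi)$ norm of a centered average of $n$ independent vectors, each of norm at most $CU^2$. Its mean is at most $CU^2/\sqrt n$. By the bounded differences inequality, it exceeds its mean by $\eta'$ with probability at most $\exp(-cn\eta'^2/U^4)$.

Choose $U$ large, then $K$ large and $\eta'$ small, in terms of $\eta$. A union bound over $j$, $\beta'$, $a$ and $\phi$ completes the proof when $n\ge C\log(2p)$. ∎
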